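# A second phase transition in the complexity of random neural networks obeying Dale's law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beyond a critical relaxation time, the mean number of equilibria of a random neural network grows exponentially with the number of neurons. We ask whether this is the only transition when excitatory and inhibitory neurons have different synaptic variances. We consider balanced Gaussian connectivities of Rajan–Abbott type, with or without the zero-sum constraint, and smooth odd sigmoids that are concave on the positive axis. Suppose that the population with the larger variance is the minority and that the variance ratio is large enough. We prove that there is then a second, first-order transition inside the complex phase, at which the source of the dominant equilibria switches from the strong minority to the weak majority. An order parameter jumps, and for almost every population fraction the complexity has a kink as a function of the relaxation time. Without the zero-sum constraint, a ratio of four between the standard deviations already gives a kink in the population fraction at all long relaxation times. The results concern the mean number of equilibria.

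## I. Introduction

Excitatory and inhibitory neurons differ in their abundance and in the strength of their synapses, and one would like to know which collective phenomena this difference causes. The usual point of comparison is the homogeneous rate model of Sompolinsky, Crisanti and Sommers [1], which has a transition from rest to chaos. Wainrib and Touboul [2] associated this transition with exponential growth of the mean number of equilibria. The growth rate is called the complexity.

Rajan and Abbott [3] modelled Dale's law by letting the mean and variance of a synaptic weight depend on the type of the presynaptic neuron. Ipsen and Peterson [4] studied the complexity of this model using the spectral approximation of [2], which is intended for the neighbourhood of the threshold. They found a single transition, located by an effective variance, and their expression is analytic above it.

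For homogeneous networks that approximation has been superseded. Stubenrauch et al. [5] computed the complexity at all gains by a saddle-point method, including its limit at infinite gain,
$$C_*=\log\big(\operatorname{erf}(1/\sqrt\pi)+e^{-1/\pi}\big)=0.2642\ldots$$
Touboul [6] proved the corresponding variational formula for the equilibria away from the origin. Both works mention population structure as a possible extension. To our knowledge, no transition inside the complex phase has been reported for these networks.

Here we ask what happens when each of two populations is able to generate exponentially many equilibria. Do their complexities add, and is the threshold the only transition? For widely separated variances both answers are negative. If a fraction $f$ of the neurons has the strong synapses, the complexity at large gain is close to $\max(f,1-f)\,C_*$. The strong population becomes complex first, so when $f<1/2$ it is later displaced by the weak one. We prove that this displacement is discontinuous.

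Section II defines the model. Section III extends the variational formula of [5, 6] to Dale's law and counts all equilibria, including those near the origin. Section IV bounds the contribution of each population by a weighted length of the graph of the sigmoid. Section V establishes the second transition, and Section VI treats moderate variance ratios. We end with a discussion.

## II. Dale's law with unequal variances

We study the network
$$\dot x_i=-\frac{x_i}{\tau}+\sum_{j=1}^nJ_{ij}S(x_j),\qquad i=1,\dots,n. \tag{1}$$
The sigmoid $S$ is smooth, odd, strictly increasing and concave on $[0,\infty)$, with $S'(0)=1$ and $S(\infty)=1$. An example is $S=\tanh$.

Population $a\in\{1,2\}$ has $n_a=f_an+O(1)$ neurons, where $f_1=f\in(0,1)$ and $f_2=1-f$. Its outgoing weights have mean $\mu_a$ and standard deviation $\sigma_a>0$. We label the populations so that
$$\rho=\sigma_1/\sigma_2\ge1,$$
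and call them *strong* and *weak*. Either may be the excitatory one. The means converge to non-zero limits and satisfy the balance condition $n_1\mu_1+n_2\mu_2=0$.

Let $a(j)$ be the population of neuron $j$. Put $u=(1,\dots,1)^T$, $v_j=\mu_{a(j)}$, $\Sigma=\operatorname{diag}(\sigma_{a(j)})$ and $P=\mathbb I-uu^T/n$. The two connectivities of [4] are
$$J=A\Sigma+uv^T\ \ \text{(model I)},\qquad J=A\Sigma P+uv^T\ \ \text{(model II)}, \tag{2}$$
where $A$ has independent standard Gaussian entries. Model II obeys the zero-sum constraint, which removes the spectral outliers of model I.

As $n\to\infty$ we keep the gains $g_a=\tau\sigma_a\sqrt n$ fixed, and we write $g=g_2$, so that $g_1=\rho g$. Increasing $\tau$ means increasing $g$. With $N_{\rm eq}$ the number of equilibria of (1), the complexity is
$$C(g,f)=\lim_{n\to\infty}\frac1n\log\mathbb E\{N_{\rm eq}\}.$$
The threshold found in [4] is $g_{\rm eff}=1$, where $g_{\rm eff}^2=f_1g_1^2+f_2g_2^2$.

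## III. Counting equilibria in two populations

Write $\nu(O)=\int O\,d\nu$, let $\gamma_{h,q}$ be the Gaussian law with mean $h$ and variance $q$, and let KL denote relative entropy. A *state* is a tuple $\omega=(\nu_1,\nu_2,h,t)$ with $h\in\mathbb R$ and $t\in[0,1]$, where the $\nu_a$ are probability measures satisfying $\mathrm{KL}(\nu_a\|\gamma_{0,1})<\infty$ and
$$\nu_1(S)=\nu_2(S).$$
The measure $\nu_a$ describes the potentials in population $a$, and $h$ is the common input produced by $uv^T$. Set $b=0$ in model I and $b=\nu_1(S)$ in model II, and define
$$q=\sum_af_ag_a^2\,\nu_a\big((S-b)^2\big),\qquad w_a=\sqrt{1+tg_a^2S'^2}, \tag{3}$$
$$\Psi(\omega)=\sum_af_a\big[\nu_a(\log w_a)-\mathrm{KL}(\nu_a\|\gamma_{h,q})\big]-\frac t2. \tag{4}$$
Since $\partial_t\Psi<0$ for $t\ge1$, allowing $t>1$ would not change the supremum of $\Psi$.

**Theorem 1.** *In both models the complexity exists and equals $\max(0,\sup\Psi)$. It is positive exactly when $g_{\rm eff}>1$, and the supremum is then attained.*

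*Moreover, let $\mathcal U$ be a convex, weakly closed set of pairs of measures. The mean number of equilibria whose two empirical measures lie in $\mathcal U$ has exponential growth rate at most $\max(0,\sup_{(\nu_1,\nu_2)\in\mathcal U}\Psi)$.*

When $C>0$ we call the maximisers *dominant states*. By the theorem and Lemma 1 below, a set $\mathcal U$ containing no dominant state carries an exponentially small part of $\mathbb E\{N_{\rm eq}\}$. In the rest of this section, constants $c$ are independent of $n$ and $x$.

**Lemma 1.** *Take a sequence of tuples $(\nu_1,\nu_2,h,t,b,q)$ with $|b|\le1$ and $t\in[0,1]$, satisfying the formula for $q$ in (3) up to a factor $1+o(1)$. Let $f,g_1,g_2$ converge to admissible values. If (4) tends to a positive limit, then a subsequence converges, weakly for the measures, to a tuple with finite $h$ and $q>0$ at which (4) is at least this limit.*

*Proof.* The relative entropies are bounded, so the laws of $(x-h)/\sqrt q$ under $\nu_a$ are tight. Pass to a subsequence along which these laws converge and the scalars have limits. The numbers $q$ are bounded. If $|h|\to\infty$, then $\nu_a(\log w_a)\to0$, which contradicts positivity.

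Suppose that $h$ has a finite limit and $q\to0$. Let $V_a$ be the variances of the limiting laws, and let $k_a=\lim g_aS'(h)$. Fatou's lemma applied to (3) gives $\sum f_ak_a^2V_a\le1$. The limiting relative entropies are at least $\frac12(V_a-1-\log V_a)$. Hence
$$2\lim\Psi\le\sum_af_a\big[\log\big(V_a(1+tk_a^2)\big)-V_a+1\big]-t\le t\sum_af_ak_a^2V_a-t\le0,$$
again a contradiction. In the remaining case the claim follows from lower semicontinuity of KL. ∎

### The Kac–Rice integral

Put $W=A/\sqrt n$ and $G=\tau\sqrt n\,\Sigma$. Let $P_0=\mathbb I$ and $b(x)=0$ in model I, and let $P_0=P$ and $b(x)=u^TS(x)/n$ in model II. Define
$$s=GP_0S(x),\qquad h(x)=\tau v^TS(x),\qquad z=x-h(x)u,\qquad q(x)=|s|^2/n .$$
The equilibria solve $z=Ws$. Balance gives $h(x)=\tau v^TG^{-1}s$, so $|h(x)|\le c|s|$. In particular, the origin is the only equilibrium with $s=0$.

On $\{s\ne0\}$ the Gaussian field $z-Ws$ is smooth and non-degenerate, so the Kac–Rice formula applies [7, Theorem 6.2 and Proposition 6.5]. Conditioning on $Ws=z$ replaces $W$ by $zs^T/|s|^2+W\Pi$, where $\Pi$ projects onto $s^\perp$. The mean density of equilibria is therefore
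$$\mathcal K(x)=(2\pi q(x))^{-n/2}e^{-|z|^2/2q(x)}\;\mathbb E\,|\det(M-W\Pi B)|, \tag{5}$$
with
$$B=GP_0\operatorname{diag}(S'(x_j)),\qquad M=\mathbb I-RB,\qquad R=\tau uv^TG^{-1}+zs^T/|s|^2 .$$

We use the following result of Touboul [6, Theorem 6]. For deterministic real $n\times n$ matrices $M$ and $B'$, write $\det(M^TM+tB'^TB')=\sum c_kt^k$. Then $c_k\ge0$ and
$$\mathbb E\det(M-WB')^2=\sum_k k!\,n^{-k}c_k .$$
Furthermore, $\mathbb E|\det(M-WB')|$ is at least $\frac12e^{-cn^{2/3}}$ times the square root of this sum, for large $n$ and uniformly in $M,B'$.

Put
$$T=\begin{pmatrix}M\\ \sqrt t\,\Pi B\end{pmatrix},\qquad \Delta(t)=e^{-nt/2}\det(T^TT)^{1/2}.$$
For $B'=\Pi B$ the sum above equals $n\int_0^\infty\Delta(t)^2dt$. This is at least $\Delta(t)^2$ for each $t$, because $\det(T^TT)$ increases with $t$. By Stirling's formula, the $k$th term of the sum is at most $e\sqrt n\,\Delta(k/n)^2$. Thus, for every $t\in[0,1]$,
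$$e^{-o(n)}\Delta(t)\le\mathbb E\,|\det(M-W\Pi B)|\le cn\max_{0\le k\le n}\Delta(k/n). \tag{6}$$

Let $\Lambda=\operatorname{diag}(w_{a(j)}(x_j))$ and $r=|z|/|s|$. The matrix $T\Lambda^{-1}$ differs from an isometry by a matrix of rank at most four and norm at most $c(\sqrt n+r)$. Hence at most four of its singular values exceed one, and at most four are below one.

### The upper bound

Since $Rs=x$, we have $Mx=R(s-Bx)$ and $\Pi Bx=\Pi(Bx-s)$. Oddness of $S$ gives $|Bx-s|\le c|x|^3$, and we also have $|x|\le c(\sqrt n+r)|s|$. The least singular value of $T\Lambda^{-1}$ is thus at most
$$|Tx|/|x|\le c(\sqrt n+r)^3\,nq(x).$$
Consequently
$$\det(T^TT)^{1/2}\le c\,nq(x)(\sqrt n+r)^7\det\Lambda .$$
The exponent in (5) is $-nr^2/2$. Replacing it by $-(n-1)r^2/2$ absorbs the powers of $r$.

Divide $\{s\neq0\}$ into cells of the form
$$q(x)\in(q_0e^{-1/n},q_0],\qquad |h(x)-h_0|\le\sqrt{q_0}/n,\qquad |b(x)-b_0|\le\sqrt{q_0}/n,$$
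where $q_0\in e^{\mathbb Z/n}$ and $|b_0|\le1$, with $b_0=0$ in model I. For each $q_0$ there are at most $n^c(1+q_0^{-1/2})$ cells. As $q(x)$ is bounded, the sum of $q_0$ over all cells is at most $n^c$.

Within a cell, $|z|^2\ge(1-1/n)|x-h_0u|^2-q_0$. The Gaussian factor is therefore at most a constant times the density of $\gamma_{h_0,q_1}^{\otimes n}$, where $q_1=q_0(1-1/n)^{-2}$. So the mean number of equilibria in $\mathcal U$ is at most $1+n^c\sup Z$. Here the supremum is over cells and $t\in[0,1]$, and
$$Z=e^{-nt/2}\int_{\text{cell}\,\cap\,\mathcal U}\det\Lambda\;d\gamma_{h_0,q_1}^{\otimes n}.$$

Let $Q$ be the normalised integrand, and let $\nu_a$ be the $Q$-mean of the empirical measure of population $a$. Then $(\nu_1,\nu_2)\in\mathcal U$. Superadditivity and convexity of relative entropy give
$$\begin{aligned}\log Z&=\mathbb E_Q\log\det\Lambda-\mathrm{KL}(Q\|\gamma_{h_0,q_1}^{\otimes n})-\frac{nt}2\\ &\le\sum_an_a\big[\nu_a(\log w_a)-\mathrm{KL}(\nu_a\|\gamma_{h_0,q_1})\big]-\frac{nt}2 .\end{aligned}$$

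Averaging the conditions that define the cell shows that $(b_0,q_1)$ satisfies (3) up to a factor $1+O(1/n)$. It also gives
$$|\nu_1(S)-\nu_2(S)|\le c(1+|h_0|)/\sqrt n,$$
and, in model II, $b_0=\sum f_a\nu_a(S)+O(1/n)$. If $n^{-1}\log Z$ has a positive limit along a subsequence, Lemma 1 therefore produces a state in $\mathcal U$ at which $\Psi$ is at least that limit. This proves the upper bounds.

### The lower bound

The origin is an equilibrium, so the growth rate is non-negative. Now take a state with $\Psi>0$; it has $t>0$. Mix both $\nu_a$ with a small multiple of $\gamma_{0,1}$. By concavity of entropy this lowers $\Psi$ arbitrarily little, so we may assume that the $\nu_a$ have full support.

Sample the $x_j$ independently from $\nu_{a(j)}$. By balance, $h(x)$ has mean zero, and it converges to a non-degenerate Gaussian variable. For fixed $\delta>0$, the event $|h(x)-h|\le\delta$ therefore has probability bounded below. All the empirical averages that we need converge by the law of large numbers.

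It remains to bound the singular values of $T$ from below. Write $\xi=\xi_0+\xi_1$, with $\xi_0\in\operatorname{span}(u,x)$ and $\xi_1$ orthogonal to this span. The span contains the range of $R$, so $|M\xi|\ge|\xi_1|$. The functions $1,S,S',xS'$ are linearly independent, and their empirical Gram matrix converges to a positive definite one. Hence, with probability tending to one,
$$|\Pi B\xi_0|\ge g_2\operatorname{dist}\big(\operatorname{diag}(S'(x_j))\xi_0,\ \operatorname{span}(u,S(x))\big)\ge|\xi_0|/c .$$
Since $\|B\|\le c$, these two inequalities give $|T\xi|\ge|\xi|/c$. Thus $\det(T^TT)^{1/2}\ge\det\Lambda/c$.

Write $\int\mathcal K$ as the expectation of $\mathcal K$ divided by the sampling density, and restrict it to the events just described. By (5) and (6),
$$\mathbb E\{N_{\rm eq}\}\ge e^{n(\Psi-O(\delta)-o(1))}.$$
Letting $\delta\to0$ proves the formula for $C$. A positive supremum is attained by Lemma 1.

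For $g_{\rm eff}\le1$, Jensen's inequality gives $2\Psi\le\log(1+tg_{\rm eff}^2)-t\le0$. For $g_{\rm eff}>1$, choose $q>0$ with $q=g_{\rm eff}^2\gamma_{0,q}(S^2)$, and take $\nu_1=\nu_2=\gamma_{0,q}$ and $h=0$. At $t=0$ we have $\Psi=0$ and
$$2\partial_t\Psi=g_{\rm eff}^2\gamma_{0,q}(S'^2)-1>0,$$
by the Gaussian Poincaré inequality, which is strict for non-linear $S$. This completes the proof of Theorem 1. ∎

## IV. Complexity as a Gaussian length

The *Gaussian length* of a plane curve is
$$\mathcal L(\Gamma)=\frac1{\sqrt{2\pi}}\int_\Gamma e^{-(X^2+Y^2)/2}\,d\ell,$$
where $d\ell$ is arclength. The same functional appears in the theory of curvature flows [8].

A state defines two rescaled graphs $\Gamma_a$ of the sigmoid,
$$X=\alpha(x-h),\qquad Y=\beta_a(S(x)-b),\qquad \alpha=q^{-1/2},\qquad\beta_a=g_a\sqrt{t/q}. \tag{7}$$
On $\Gamma_a$ we have $d\ell=\alpha w_a\,dx$, and (3) says that $\sum f_a\nu_a(Y^2)=t$. We define the *share* of population $a$ as
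$$\psi_a=\nu_a(\log w_a)-\mathrm{KL}(\nu_a\|\gamma_{h,q})-\tfrac12\nu_a(Y^2).$$
The Gibbs variational principle then gives
$$\Psi=f_1\psi_1+f_2\psi_2,\qquad\psi_a\le\log\mathcal L(\Gamma_a). \tag{8}$$
Equality holds when $\nu_a$ is the normalised Gaussian length measure of $\Gamma_a$.

The same principle, combined with $d\ell\le dX+dY$, shows that for all $\kappa_1,\kappa_2>0$,
$$\psi_a+\tfrac12(1-\kappa_1)\nu_a(X^2)+\tfrac12(1-\kappa_2)\nu_a(Y^2)\le\log\big(\kappa_1^{-1/2}+\kappa_2^{-1/2}\big).$$
Taking $(\kappa_1,\kappa_2)=(1,1)$, $(1,t^{-2/3})$ and $(\frac12,1)$ in turn yields three bounds that are uniform in all parameters:
$$\psi_a\le\log2,\qquad\Psi\le\tfrac32t^{1/3},\qquad\sum_af_a\nu_a(X^2)\le4\ \text{ if }\Psi\ge0. \tag{9}$$

The centred step $Y=L\operatorname{sign}X$, including its vertical segment, has Gaussian length
$$F(L)=\operatorname{erf}(L/\sqrt2)+e^{-L^2/2}.$$
We have $F'(L)=(L_*-L)e^{-L^2/2}$ with $L_*=\sqrt{2/\pi}$. So $\phi=\log F$ vanishes at $0$ and $\infty$ and has a single maximum, $\phi(L_*)=C_*$.

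This explains the competition. At large gain, a centred curve gives a substantial share only if its height $\beta_a$ is of order one, whereas $\beta_1/\beta_2=\rho$. In model II the curves can also move away from the centre, which the next two lemmas control.

**Lemma 2.**

*(i) Let an arc start at the origin, with $X$ and $Y$ non-decreasing and the polar angle non-increasing along it. Then $\mathcal L\le F(L_*)/2$.*

*(ii) The graph of a non-decreasing concave function on a compact interval has $\mathcal L\le F(L_*)$.*

*Proof.* (i) Prolong the arc horizontally if it is finite, and use polar coordinates $(r,\theta)$. The angle $\chi$ between the tangent and the radial direction lies in $[0,\theta]$, and $d\ell=dr+\tan(\chi/2)\,r\,|d\theta|$. Hence
$$\sqrt{2\pi}\,\mathcal L\le\sqrt{\pi/2}+\int re^{-r^2/2}\tan(\theta/2)\,|d\theta|.$$
Let $L$ be the height of the arc at $r=1$. Before this point $r\le L/\sin\theta\le1$, and after it $r\ge L/\sin\theta\ge1$. The function $re^{-r^2/2}$ is unimodal with its maximum at $r=1$. So replacing $r$ by $L/\sin\theta$ and integrating over all of $(0,\pi/2)$ can only increase the bound. The result is exactly the value for half of the step of height $L$, which gives $\mathcal L\le F(L)/2$.

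(ii) Extend the graph downwards on the left and horizontally on the right, so that it bounds a convex set $\Omega$. Moving the origin to the nearest point of $\Omega$ brings it closer to every point of $\Omega$. We may therefore assume $0\in\Omega$.

Replace the part of $\partial\Omega$ in the second quadrant by its projections onto the two axes. This does not decrease $\mathcal L$, because $d\ell\le dX+dY$. We are left with two arcs from the origin. One satisfies (i), and the other does after the reflection $(X,Y)\mapsto(-Y,-X)$. ∎

In model I, $\mathcal L(\Gamma_a)$ is the $\gamma_{h,q}$-integral of $w_ae^{-\beta_a^2S^2/2}$. This function is even and non-increasing in $|x|$, so the integral is largest at $h=0$. Applying Lemma 2(i) to the two halves of the curve gives
$$\psi_a\le C_*\qquad\text{in model I, for all states and parameters.} \tag{10}$$

**Lemma 3.** *Consider a sequence of curves $(\alpha(x-h),\beta(S(x)-b))$ with $|b|\le1$ and $\beta/\alpha\to\infty$.*

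*(i) We have $\limsup\mathcal L\le F(L_*)$.*

*(ii) If $\beta\to\infty$ and $|b|$ stays away from one, then $\limsup\mathcal L\le1$.*

*(iii) If $b=0$ and $\beta\to L\in[0,\infty]$, then $\limsup\mathcal L\le F(L)$. If also $h=0$ and $L<\infty$, then $\mathcal L\to F(L)$.*

*Proof.* We may assume that $\beta$, $b$ and $\alpha h$ have limits, possibly infinite. Since $d\ell\le dX+dY$, the contribution from outside a large centred square is uniformly small.

First let $\beta\to\infty$. Inside the square, $S(x)-b\to0$. If $|b|$ stays away from one, then $x$ is bounded there and the slope diverges. Thus $d\ell=(1+o(1))\,dY$, which gives (ii). If $b\to1$, the part inside the square is concave and Lemma 2(ii) applies. The case $b\to-1$ is symmetric.

Now let $\beta\to L<\infty$, so that $\alpha\to0$. By symmetry, assume $\alpha h\to d\ge0$, and put $L_\pm=L(1\mp\lim b)$. Let $\Phi$ be the standard Gaussian distribution function. Dominated convergence, applied to the $dX$ and $dY$ integrals separately, gives
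$$\limsup\mathcal L\le e^{-d^2/2}\big[\Phi(L_+)+\Phi(L_-)-1\big]+\Phi(d)e^{-L_+^2/2}+\Phi(-d)e^{-L_-^2/2}. \tag{11}$$
For $b=0$ this is at most $F(L)$. If also $h=0$, the matching lower bound follows by using $d\ell\ge dY$ for $|x|\le\alpha^{-1/2}$ and $d\ell\ge dX$ elsewhere. This proves (iii).

For $d=\infty$ the bound (11) is at most one. For finite $d$ it is largest at $L_\pm=H(\mp d)$, where $H(d)=\Phi'(d)/\Phi(-d)$. The derivative of this maximal value with respect to $d$ is
$$\Phi'(d)\int_{-L_+}^{L_-}(y-d)\,e^{-y^2/2}\,dy .$$
The Gaussian hazard rate satisfies $0<H'<1$, so the midpoint of $[-L_+,L_-]$ lies in $[0,d]$. The Gaussian mean of this interval is at most its midpoint. The derivative is therefore non-positive, and (11) is at most its maximal value at $d=0$, which is $F(L_*)$. ∎

**Lemma 4.** *Let $f$ stay in a compact subset of $(0,1)$. Fix $a$ and $L>0$, and let $g_a\to\infty$, the other gain being arbitrary. In both models,*
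$$C\ge\sum_{a'}f_{a'}\log\mathcal L(\Gamma_{a'})$$
*for curves with $h=b=0$, heights $\beta_{a'}=Lg_{a'}/g_a$, and some $\alpha=O(1/g_a)$.*

*Proof.* For $\alpha\in(0,1]$, let $\nu_{a'}$ be the normalised Gaussian length measures of these curves. They are even. Put $t(\alpha)=\sum f_{a'}\beta_{a'}^2\nu_{a'}(S^2)$, which is continuous and bounded in $\alpha$.

It is also bounded below, uniformly in the gains. Indeed, $\mathcal L(\Gamma_a)\le2$, while the part of $\Gamma_a$ with $|X|\ge1$ has Gaussian length at least $2\Phi(-1)e^{-L^2/2}$, and $|S|\ge S(1)$ on that part. So the equation $\alpha^2t(\alpha)=L^2/g_a^2$ has a solution $\alpha=O(1/g_a)$.

For this solution (3) gives $q=\alpha^{-2}$, and (7) returns the curves we started with. Equality therefore holds in (8). ∎

A curve through the origin that is unbounded in both directions has $\mathcal L\ge1$. Taking $L=L_*$ in Lemma 4 and using Lemma 3(iii), we obtain
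$$C\ge f_aC_*-o(1)\qquad\text{as }g_a\to\infty, \tag{12}$$
uniformly in the other gain.

## V. The second transition

Our order parameter is the mean slope of the weak neurons,
$$m=\nu_2(S')\in[0,1].$$
It is small when these neurons are saturated.

**Theorem 2.** *Let $\mathcal I\subset(0,\frac12)$ be a compact interval. There are $0<g_-<g_+$ and $m_0>0$, depending only on $\mathcal I$ and $S$, such that the following holds in both models for every $\epsilon\in(0,m_0)$ and all sufficiently large $\rho$.*

*(a) For $f\in\mathcal I$ and $g\in[g_-,g_+]$ we have $C>0$, and every dominant state has one of two types:*
$$\begin{aligned}
&\text{strong type:}&& m<\epsilon,\quad|\psi_1-C_*|<\epsilon,\quad|\psi_2|<\epsilon;\\
&\text{weak type:}&& m>m_0,\quad\psi_1<\epsilon,\quad\nu_1\big((S-b)^2\big)<\epsilon .
\end{aligned}$$
*Only the strong type occurs at $g_-$, and only the weak type at $g_+$.*

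*(b) For every $f\in\mathcal I$ there is a gain $g_*\in(g_-,g_+)$ at which both types are dominant. At any such point, $C$ is not differentiable as a function of $(g,f)$.*

*(c) For Lebesgue-almost every $f\in\mathcal I$, the left derivative of $g\mapsto C(g,f)$ is strictly smaller than the right derivative at every such $g_*$.*

We first relate the derivatives of $C$ to the shares. Write $\eta=\log g$ and $p=(\eta,f)$. The set of states does not depend on $p$, so each state defines a smooth function $\Psi(\omega;p)\le C(p)$.

**Lemma 5.** *Restrict $f$ to a compact subinterval of $(0,1)$. There is a constant $K$, independent of $g$ and $\rho$, such that if $\omega$ is dominant at $p$ and $|\eta'-\eta|\le1$, then*
$$C(p')\ge\Psi(\omega;p')\ge C(p)+\nabla\Psi(\omega;p)\cdot(p'-p)-K|p'-p|^2 . \tag{13}$$
*Moreover, at $p$,*
$$|\partial_f\Psi-(\psi_1-\psi_2)|\le K|\partial_\eta\Psi| . \tag{14}$$

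*Proof.* With Ent denoting differential entropy,
$$\Psi=\sum_af_a\Big[\operatorname{Ent}(\nu_a)+\nu_a(\log w_a)-\frac{\nu_a((x-h)^2)}{2q}\Big]-\frac12\log(2\pi q)-\frac t2 .$$
The first two derivatives of $\log q$ and $\log w_a$ with respect to $p$ are uniformly bounded. By (9), so is $\nu_a(X^2)$. The entropies do not appear in the second derivatives of $\Psi$. These derivatives are therefore bounded, which gives (13).

At a dominant state $0<t<1$, and stationarity in $t$ reads $\sum f_a\nu_a(1-w_a^{-2})=t$. Put $\lambda=1-\sum f_a\nu_a(X^2)$. Direct differentiation gives
$$\partial_\eta\Psi=t-\lambda,\qquad\partial_f\Psi=\psi_1-\psi_2+\tfrac12(t-\lambda)\,\partial_f\log q,$$
and (14) follows. ∎

By (13), $C+K|p|^2$ is locally convex in the complex phase. In particular, $C$ is continuous there and has one-sided derivatives, the left one never exceeding the right one.

**Lemma 6.** *Let $\rho\to\infty$, while $f$ and $g$ converge in $(0,1)$ and $(0,\infty)$. Consider dominant states along this sequence.*

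*(i) If $m\to0$, then $\psi_1\to C_*$, $\psi_2\to0$ and $\partial_\eta\Psi\to0$.*

*(ii) If $m$ stays away from zero, then*
$$\limsup\psi_1\le0,\qquad\nu_1((S-b)^2)\to0,\qquad\liminf m\ge\lim 2fC_*/g^2 .$$

*Proof.* By (12), $\Psi\ge fC_*-o(1)$, so $t$ is bounded below by (9). Thus $\beta_1/\alpha=g_1\sqrt t\to\infty$. Lemma 3(i) and the inequality $\log w_2\le g^2S'/2$ give
$$\psi_1\le C_*+o(1),\qquad\psi_2\le g^2m/2 . \tag{15}$$

(i) The limits of the shares follow from (15) and the lower bound on $\Psi$. Now keep the state fixed and change $\eta$ by at most one. This leaves $t$ and $m$ unchanged, so (15) remains valid and $\Psi$ increases by at most $o(1)$. By (13), $\partial_\eta\Psi\to0$.

(ii) Suppose $m\ge\delta$, and choose $x_0>0$ with $S'(x_0)\le\delta/2$. The interval $E=[-x_0,x_0]$ then has $\nu_2(E)\ge\delta/2$. This keeps $|b|$ away from one.

By (9) and $\Psi\ge0$, the share $\psi_2$ is bounded below. Hence $\mathrm{KL}(\nu_2\|\gamma_{h,q})\le g^2/2-\psi_2$ is bounded. On the other hand,
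$$\mathrm{KL}(\nu_2\|\gamma_{h,q})\ge\nu_2(E)\log\frac1{\gamma_{h,q}(E)}-\log2,\qquad\gamma_{h,q}(E)\le\frac{x_0}{\sqrt q}.$$
So $q$ is bounded. It follows that $\nu_1((S-b)^2)\le q/(fg_1^2)\to0$ and that $\beta_1\to\infty$.

Lemma 3(ii) now gives $\limsup\psi_1\le0$. Therefore $(1-f)\psi_2\ge fC_*-o(1)$, and (15) yields the bound on $m$. ∎

*Proof of Theorem 2.* Since $\max\mathcal I<1/2$, (12) with $a=2$ provides $g_+$ and $\delta>0$ such that
$$C(g_+,f)>fC_*+\delta\qquad\text{for all }f\in\mathcal I\text{ and all }\rho .$$
Choose $g_-<g_+$ with $g_-^2<2C_*\min\mathcal I$, and put $m_0=C_*\min\mathcal I/g_+^2$.

Every sequence of dominant states with $\rho\to\infty$ has a subsequence covered by one of the two cases of Lemma 6. This proves the dichotomy in (a), uniformly in $g$ and $f$. Case (i) gives $C=fC_*+o(1)$, which is impossible at $g_+$. Case (ii) is impossible at $g_-$, because $m\le1$. This proves (a).

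Fix a large $\rho$. By Lemma 1 and the continuity of $C$, the gains at which a given type is dominant form a closed set. The two sets are non-empty and cover $[g_-,g_+]$, so they intersect. This gives $g_*$.

Call a point where both types are dominant *exceptional* if $\partial_\eta C$ exists there. At an exceptional point, (13) forces every dominant state to have $\partial_\eta\Psi=\partial_\eta C$. By Lemma 6(i) this common value is uniformly small for large $\rho$. Weak-type states have $\psi_2>0$, as shown in Lemma 6(ii). Thus (14) gives, for large $\rho$,
$$\partial_f\Psi\ge\tfrac34C_*\ \ \text{(strong type)},\qquad\partial_f\Psi\le\tfrac14C_*\ \ \text{(weak type)}. \tag{16}$$
Two smooth functions with different gradients touch $C$ from below, so $C$ is not differentiable at exceptional points either. This proves (b).

For (c), let exceptional points $p_k$ converge to an exceptional point $p$. Local convexity of $C+K|p|^2$ implies $\partial_\eta C(p_k)\to\partial_\eta C(p)$. Let $\omega$ be dominant at $p$ and $\omega_k$ at $p_k$. Adding the two instances of (13) gives
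$$\big(\nabla\Psi(\omega;p)-\nabla\Psi(\omega_k;p_k)\big)\cdot(p_k-p)\le2K|p_k-p|^2 .$$
If the $f$-coordinate of $p_k$ is at least that of $p$, take $\omega$ of strong type and $\omega_k$ of weak type. Otherwise do the reverse. By (16), the difference of the $f$-coordinates is $o(|p_k-p|)$.

The exceptional set is therefore a countable union of graphs of Lipschitz functions $f(\eta)$, defined on subsets of the line, with zero derivative at every non-isolated point of their domains. The range of such a function has measure zero. For $f$ outside the union of these ranges there is no exceptional point, which proves (c). ∎

The same argument shows that the complexities do not add, and that in model I the switch requires the strong population not to be the majority.

**Corollary.** *Fix $f\in(0,1)$. In both models,*
$$\lim_{g\to\infty}\limsup_{\rho\to\infty}\big|C(g,f)-\max(f,1-f)\,C_*\big|=0 .$$
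*In model I with $f>1/2$, we have $C\to fC_*$ and $m\to0$ for dominant states as $\rho\to\infty$, locally uniformly in $g>0$.*

*Proof.* The lower bounds are (12). Case (i) of Lemma 6 gives $C\to fC_*$, and case (ii) gives $C\le(1-f)\psi_2+o(1)$. The lower bound on $t$ does not depend on $g$, so $\beta_2/\alpha=g\sqrt t$ is large when $g$ is large. Lemma 3(i) then bounds $\psi_2$ by $C_*$ plus an error that vanishes as $g\to\infty$. In model I, (10) excludes case (ii) whenever $f>1/2$. ∎

## VI. Moderate variance ratios

Theorem 2 does not say how large $\rho$ must be. For model I at long relaxation times we can be explicit.

**Theorem 3.** *In model I, $C\le C_*$ for all parameters. For fixed $\rho$, locally uniformly in $f\in(0,1)$,*
$$\lim_{g\to\infty}C(g,f)=\max_{L>0}\Xi_f(L),\qquad\Xi_f(L)=f\phi(\rho L)+(1-f)\phi(L). \tag{17}$$
*If $\rho\ge4$, then for every sufficiently large $g$ there is a fraction $f_*(g)\in(0,1)$ at which two states are dominant and $f\mapsto C(g,f)$ is not differentiable.*

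*Proof.* The bound $C\le C_*$ follows from (10). The lower bound in (17) follows from Lemmas 4 and 3(iii).

Now let $g\to\infty$ with $f$ converging in $(0,1)$, and take dominant states with $\beta_2\to L\in[0,\infty]$. By (9), $t$ is bounded below. Lemma 3(iii) then gives $\psi_1\le\phi(\rho L)+o(1)$ and $\psi_2\le\phi(L)+o(1)$. This proves (17). It also shows that $L$ maximises $\Xi_f$ and that both shares converge to these bounds.

The limit (17) does not depend on $\eta$, so (13) implies $\partial_\eta\Psi\to0$. By (14),
$$\partial_f\Psi\to\phi(\rho L)-\phi(L). \tag{18}$$
All maximisers of $\Xi_f$ lie in $[L_*/\rho,L_*]$, and on this interval the right-hand side of (18) is strictly decreasing.

In the interior of the interval,
$$\Xi_f'(L)=f\phi'(L)\Big[\frac{1-f}f-\Theta(L)\Big],\qquad\Theta(L)=-\frac{\rho\,\phi'(\rho L)}{\phi'(L)} .$$
We claim that $\Theta(2/\rho)>\Theta(2.6/\rho)$ for $\rho\ge4$. Recall that $\phi'(L)=(L_*-L)e^{-L^2/2}/F(L)$. The values $F(2)=1.0898\ldots$ and $F(2.6)=1.0247\ldots$ give
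$$\phi'(2)/\phi'(2.6)>2.48 .$$
For $L=2/\rho\le1/2$ we have $F(1.3L)-F(L)\le0.3L(L_*-L)<0.05$, and so
$$\frac{\phi'(L)}{\phi'(1.3L)}=\frac{L_*-L}{L_*-1.3L}\,e^{0.345L^2}\,\frac{F(1.3L)}{F(L)}<2.02\times1.091\times1.05<2.32 .$$
This proves the claim.

Hence there is an interior point $L_0$ with $\Theta'(L_0)<0$. Whenever $L_0$ is stationary for $\Xi_f$, it is a strict local minimum, so it is never a maximiser.

Choose $\delta>0$ so that all maximisers exceed $L_0$ for $f=\delta$ and all lie below $L_0$ for $f=1-\delta$. By compactness, for large $g$ and $f\in[\delta,1-\delta]$, the height $\beta_2$ of every dominant state stays a fixed distance from $L_0$. The closedness argument in the proof of Theorem 2 gives a fraction $f_*(g)$ with dominant states on both sides of $L_0$. By (18) their derivatives $\partial_f\Psi$ differ for large $g$. Therefore $C$ has a kink at $f_*(g)$. ∎

A numerical evaluation of (17), which is not part of the proof, places the kink for $\rho=4$ near $f=0.265$. Figures 1–3 of [4] use $\rho=4$ and $f=0.25$.

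## VII. Discussion and Outlook

The effective variance locates the onset of complexity, but it does not describe the complex phase. Consider a minority with sufficiently strong synapses. At moderate relaxation times it generates the dominant equilibria and drives the weak neurons into saturation, so that they contribute almost nothing. At longer relaxation times a different family of equilibria dominates. In this family the strong neurons all fire at nearly the same rate, while a positive fraction of the weak neurons is unsaturated. By Theorems 1 and 2, equilibria with intermediate values of the order parameter carry an exponentially small part of the mean count throughout the change.

The ordering required by Theorem 2 is natural under Dale's law. If the standard deviation of the weights is proportional to the magnitude of their mean, balance gives $\rho=(1-f)/f$, so the strong population is automatically the minority. We have not shown that this particular ratio is large enough for a transition in $\tau$. We also do not know whether the transition point $g_*$ is unique, or whether any fractions are really exceptional in Theorem 2(c).

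Finally, the complexity studied here is that of the mean number of equilibria, as in [2, 4–6]. Our upper bounds hold for typical networks by Markov's inequality, but we have not proved matching lower bounds for typical networks. It would be interesting to settle this, and to learn whether the switch between the two families of equilibria has a counterpart in the chaotic dynamics.
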